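# Dorfman Testing Is Minimax among Fixed Two-Stage Pooling Designs under Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

When infections are independent and the prevalence $p$ is small and known, Dorfman's two-stage scheme is far from optimal. It uses about $2\sqrt p$ tests per subject, whereas overlapping pools need only order $p\log(1/p)$. We show that this advantage is not robust. Suppose that tests are perfect, that the first-stage pools are fixed in advance, and that each subject's risk is known but the dependence between subjects is arbitrary. Then a Dorfman scheme minimizes the worst-case expected number of tests among *all* two-stage procedures that classify every subject correctly. This holds exactly, for every population size and every risk vector, and the optimal scheme can be computed in quadratic time.

We also solve two neighboring problems, for perfect tests and asymptotically as $p\to0$ in a large population. If the pools may be randomized, or if infections are independent given a random prevalence of which only the mean $p$ is known, the two-stage minimax cost per subject is $(\kappa+o(1))\sqrt p$, where $\kappa\approx1.770$. It is attained by placing about 45% of the subjects in Dorfman groups and the rest in square arrays. For deterministic procedures with a fixed number $r\ge2$ of stages, the minimax cost under unknown dependence is $(r(r-1)^{1/r-1}+o(1))\,p^{1-1/r}$.

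**Keywords:** Group testing; Dorfman testing; distributionally robust optimization; minimax regret; array testing

## 1 Introduction and Motivation

In Dorfman's scheme [10], a laboratory splits the subjects into disjoint groups, tests each group once, and retests the members of positive groups individually. The scheme remains standard in blood and public health screening.

Theory suggests that laboratories should do something else. With independent infections and known prevalence $p$, Dorfman testing costs about $2\sqrt p$ tests per subject. Square arrays [19] and double pooling [6] cost less. The best two-stage designs put each subject in many overlapping pools and cost order $p\log(1/p)$ [5], with leading constant $1/(\ln2)^2$ [17]. Aldridge [2] gives bounds at fixed prevalence. Similar savings are possible when an upper bound on the number of infections is known [9].

A laboratory seldom knows this much. Prevalence changes with the season and the region, and infections cluster. Aprahamian, Bish and Bish [3] therefore choose the Dorfman group size that minimizes the maximum regret over an interval of prevalences. Malinovsky and Albert [16] study a related minimax problem. Optimal Dorfman groups are also known for independent subjects with unequal risks [14] and for a known exchangeable distribution [15].

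All of these studies optimize within the Dorfman class, and [3] suggests carrying the robust approach to other schemes. This leaves the prior question open. *If a laboratory wants a robust two-stage protocol, should it use Dorfman testing at all?*

We answer this question in the marginal model of distributionally robust optimization [1]. Each subject's probability of infection is given, and nothing is assumed about the joint distribution. A prevalence that fluctuates around a known average is a special case. Our contributions, for perfect tests unless stated otherwise, are as follows.

1. **Dorfman testing is exactly minimax among two-stage procedures with a fixed first stage** (Theorem 1). Every system of pools can be thinned to disjoint groups without increasing the worst-case expected number of retests. The risks and the population size are arbitrary. For a common risk, one thinning works at all prevalences simultaneously, so a Dorfman scheme also minimizes the maximum regret in this model (Theorem 2). With imperfect tests, Dorfman testing is within $1-Sp$ tests per subject of every such procedure that is equally accurate, where $Sp$ is the specificity (Corollary 3).

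2. **Fluctuating prevalence alone forces order $\sqrt p$** (Theorem 3). In Theorem 1 the worst distribution depends on the design. We give a single seasonal pattern under which every two-stage procedure, randomized or not, needs $(\kappa-o(1))\sqrt p$ tests per subject as $p\to0$, with $\kappa\approx1.770$. In a large population, a mixture of Dorfman groups and square arrays attains this constant. Dorfman testing alone is asymptotically about 13% above the optimum.

3. **Exact optimality of disjoint pools does not carry over to the classical multi-stage schemes** (Theorem 4). We find the sharp low-prevalence minimax cost of deterministic $r$-stage testing for each fixed $r$. For $r\ge3$, the classical hierarchical scheme [18] exceeds it by the factor $(r-1)^{1-1/r}$.

To our knowledge, Theorem 1 is the first result that makes Dorfman testing optimal among all fixed two-stage designs at low prevalence. It is similar in spirit to Carroll's theorem [7] that selling goods separately is optimal when only the marginal distributions of a buyer's values are known.

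Several of our tools are borrowed. We use dependent rounding [11] and balanced assignments from load balancing [13]. The lower bound in Theorem 3 starts from a correlation bound used in [2, 17]. The lower bound in Theorem 4 is a weighted form of the argument in which an adversary makes the tests of a stage positive, which I recall from the work of Damaschke and Sheikh Muhammad [8] on the tradeoff between pools and stages.

Section 2 states the decision problem. Sections 3, 4 and 5 treat fixed two-stage designs, fluctuating prevalence, and multi-stage procedures. Section 6 gives a short case study and Section 7 concludes. All proofs are in Appendix A.

## 2 Notation, Assumptions, and the Decision Problem

Let $N=\{1,\dots,n\}$ be the population and $D\subseteq N$ the set of infected subjects. A *pool* is a nonempty subset of $N$. Except in Corollary 3, tests are perfect: a pool tests positive exactly when it meets $D$. For a vector $y$ and a set $S$, write $y(S)=\sum_{i\in S}y_i$.

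An *$r$-stage procedure* tests a finite family of pools in each of $r$ stages. Each family may depend on the outcomes of earlier stages. The procedure must determine $D$, for every $D\subseteq N$. Pools may overlap and be of any size in every stage. Procedures are deterministic unless we say otherwise. We write $T(D)$ for the total number of tests.

Given risks $\mathbf p=(p_1,\dots,p_n)\in(0,1)^n$, let $\mathcal P(\mathbf p)$ be the set of all distributions of $D$ with $\Pr(i\in D)\le p_i$ for every $i$. The decision problem is

$$
V_r(\mathbf p)=\inf_{r\text{-stage procedures}}\ \max_{\mathcal P(\mathbf p)}\ \mathbb E[T(D)].
$$

When all risks equal $p$, we write $p$ in place of $\mathbf p$. By linear programming duality, every real function $T$ on the subsets of $N$ satisfies

$$
\max_{\mathcal P(\mathbf p)}\mathbb E[T(D)]
=\min\Big\{y_0+\sum_i p_iy_i:\ y_0\in\mathbb R,\ y\ge0,\ T(D)\le y_0+y(D)\ \text{for all }D\Big\}.\tag{1}
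$$

Consider a two-stage procedure whose first stage is a family $\mathcal Q$ of pools. Let $U(D)$ be the set of subjects that lie in no negative pool of $\mathcal Q$. The *unresolved* subjects are

$$
R(D)=\{i\in U(D):\ \text{no }Q\in\mathcal Q\text{ has }Q\cap U(D)=\{i\}\}.
$$

The next fact is standard [2, 5, 17].

**Lemma 1.** *Every two-stage procedure with first stage $\mathcal Q$ has $T(D)\ge|\mathcal Q|+|R(D)|$. Testing the members of $R(D)$ individually attains this bound.*

The best worst-case cost with first stage $\mathcal Q$ is therefore $|\mathcal Q|+W(\mathcal Q,\mathbf p)$, where

$$
W(\mathcal Q,\mathbf p)=\max_{\mathcal P(\mathbf p)}\mathbb E|R(D)|.
$$

A *Dorfman scheme* has pairwise disjoint first-stage pools, called groups. Its second stage tests individually the members of positive groups of size at least two, together with any subjects who belong to no group. A *thinning* of $\mathcal Q$ is a Dorfman scheme with groups $G_Q\subseteq Q$ for $Q\in\mathcal Q$, where empty groups are dropped.

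## 3 The Robust Two-Stage Problem

Our main result says that overlap never helps in the worst case.

**Theorem 1.** *For every first stage $\mathcal Q$ and every $\mathbf p\in(0,1)^n$, there is a thinning $\mathcal G=(G_Q)$ of $\mathcal Q$ such that*

$$
W(\mathcal G,\mathbf p)\ \le\ |O|+\sum_{Q:\,|G_Q|\ge2}|G_Q|\,p(G_Q)\ \le\ W(\mathcal Q,\mathbf p),\tag{2}
$$

*where $O$ is the set of subjects who belong to no group.*

A thinning uses no more first-stage tests than $\mathcal Q$, and it enlarges no pool. Theorem 1 therefore also applies when the two stages have different prices per test, or when pool sizes are capped to limit dilution.

For intuition, take a $k\times k$ array whose rows and columns are tested, with a common risk $p\le1/k$. Let the infected set be a random cyclic diagonal with probability $kp$, and empty otherwise. A diagonal makes every pool positive, so the expected number of retests is $k^3p$. The same $2k$ tests, spent on disjoint groups of size $k/2$, give at most $k^3p/2$ retests.

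In general, the proof lets subjects choose among their pools at equilibrium prices. It then finds one infected set that makes all the expensive pools positive at small dual cost.

**Corollary 1.** *Let $C(G)=1$ if $|G|=1$, and $C(G)=1+|G|\,p(G)$ otherwise. Then*

$$
V_2(\mathbf p)=\min_{\text{partitions of }N}\ \sum_G C(G)\ \ge\ \sum_i\min\{1,2\sqrt{p_i}\}.
$$

*Some optimal partition consists of consecutive subjects in order of risk, and it can be found with $O(n^2)$ arithmetic operations. If all risks equal $1/k^2$, where $k\ge2$ divides $n$, then $V_2=2n/k$, and groups of size $k$ are optimal.*

Thus the familiar group size $1/\sqrt p$ and cost $2\sqrt p$, usually derived as approximations within the Dorfman class, solve a minimax problem over all fixed two-stage designs. The ordered form of the solution parallels Hwang's result for independent subjects [14].

We next let the common risk itself be unknown.

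**Theorem 2.** *Every first stage $\mathcal Q$ has a single thinning $\mathcal G$ such that $W(\mathcal G,p)\le W(\mathcal Q,p)$ for all common risks $p\in(0,1)$.*

**Corollary 2.** *For every $[a,b]\subset(0,1)$, a Dorfman scheme minimizes the maximum regret*

$$
\max_{p\in[a,b]}\big\{|\mathcal Q|+W(\mathcal Q,p)-V_2(p)\big\}
$$

*over all first stages $\mathcal Q$.*

This is the regret criterion of [3], with independence replaced by unknown dependence. In that setting, restricting attention to Dorfman schemes loses nothing.

### Extension to imperfect tests

Now use the error model of [3]. Given $D$, test outcomes are independent. A pool tests positive with probability $Se$ if it meets $D$, and with probability $1-Sp$ otherwise. Assume $Se+Sp>1$.

Call a procedure *Dorfman-accurate* if, for every $D$, it classifies

- each infected subject as positive with probability at least $Se^2$, and
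- each uninfected subject as positive with probability at most $Se(1-Sp)$.

These are the guarantees that Dorfman testing gives to the members of a group.

**Corollary 3.** *Consider any Dorfman-accurate two-stage procedure with a fixed first stage. Its second stage and its classification rule may be randomized. There is a Dorfman-accurate Dorfman scheme whose worst-case expected number of tests over $\mathcal P(\mathbf p)$ is larger by at most $(1-Sp)n$. In this scheme, a subject who is not pooled with others is tested with probability $Se$, and is otherwise classified as negative.*

In particular, when $Sp=1$, Dorfman testing remains exactly minimax at every sensitivity.

## 4 Fluctuating Prevalence and Randomized Pools

The worst distribution in Section 3 is tailored to the pools. There are two natural ways to rule this out.

- The laboratory may draw its first stage at random, independently of $D$.
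- One may assume a *fluctuating prevalence*. A random prevalence $P$ with mean $p$ is drawn, and subjects are then infected independently with probability $P$. The first stage cannot depend on $P$, and only the mean of $P$ is known.

The second model describes a protocol that is kept unchanged through the seasons. We show that both models have the same asymptotic value.

Let $\Phi(z)=1-e^{-z}$. For $\mu\in[5.6,5.7]$, let $u,v\in(0,1)$ be the unique solutions of

$$
\mu u^2e^{-u}=1,\qquad \mu v^2e^{-v}\Phi(v)=1,\tag{3}
$$

and put

$$
F_1=\frac1u+\mu\Phi(u),\qquad F_2=\frac2v+\mu\Phi(v)^2.
$$

Direct evaluation gives $(F_1,F_2)\approx(4.1869,4.1889)$ at $\mu=5.6$, and $(F_1,F_2)\approx(4.2296,4.2217)$ at $\mu=5.7$. By (3), the derivative of $F_1-F_2$ in $\mu$ is $\Phi(u)-\Phi(v)^2$. This is positive, since $u>0.55$ and $v<0.86$ on the interval. So exactly one $\mu$ in the interval has $F_1=F_2$.

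Fix this $\mu$, and call the common value $F$. Define $w$ and $\kappa$ by

$$
\frac wu+\frac{2(1-w)}v=\frac F2,\qquad \kappa=\frac F{\sqrt\mu}.\tag{4}
$$

Numerically,

$$
\mu\approx5.620,\quad u\approx0.557,\quad v\approx0.853,\quad F\approx4.195,\quad w\approx0.448,\quad\kappa\approx1.770.
$$

**Lemma 2.**

(i) *For every $m\ge0$ and all $z_1,\dots,z_m>0$,*
$$\sum_{l=1}^m\frac1{z_l}+\mu\prod_{l=1}^m\Phi(z_l)\ge F.$$

(ii) *The function $g(s)=w\Phi(us)+(1-w)\Phi(vs)^2$ satisfies $\mu g(s)\le Fs/2$ for all $s\ge0$.*

Part (i) limits every design. Part (ii) shows that one particular mixture is protected at every prevalence.

**Theorem 3.** *Let all risks equal $p$, let $x=\sqrt{p/\mu}$, and let $p\to0$ with $np\to\infty$.*

(i) *Let the prevalence be $x$ with probability $\mu x$, and $0$ otherwise, so that its mean is $p$. Then every two-stage procedure, deterministic or randomized, uses at least $(\kappa-o(1))n\sqrt p$ tests in expectation.*

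(ii) *Shuffle the subjects uniformly at random. Place a fraction $1-w+o(1)$ of them in square arrays of side $\lfloor v/x\rfloor$, with one test for each row and each column. Place the rest in Dorfman groups of size $\lfloor u/x\rfloor$. Retest individually every subject who lies in no negative pool. Under every distribution in $\mathcal P(p)$, this procedure uses at most $(\kappa+o(1))n\sqrt p$ tests in expectation. Under a fluctuating prevalence, the shuffle is unnecessary.*

*Hence the minimax cost in both models is $(\kappa+o(1))n\sqrt p$.*

The optimal groups have about $1.32/\sqrt p$ members, and the arrays have side about $2.02/\sqrt p$. No subject needs to be in more than two first-stage pools. With a known constant prevalence, by contrast, the asymptotically optimal designs of [17] put each subject in about $\log_2(1/p)$ pools.

## 5 The Robust Multi-Stage Problem

We return to deterministic procedures and unknown dependence. The lower bound rests on an inequality that resembles Kraft's inequality for codes. Put

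$$
\varphi_r(y)=\frac1{1+y+\dots+y^{r-1}}.
$$

**Lemma 3.** *Let $y\ge0$. If an $r$-stage procedure satisfies $T(D)\le y_0+y(D)$ for all $D$, then $y_0\ge\sum_i\varphi_r(y_i)$.*

The matching construction uses the following subroutine.

**Lemma 4.** *Fix $r\ge2$. There is an $r$-stage procedure for $m$ subjects such that, as $m\to\infty$,*
$$T(D)\le1+(1+o(1))\,m^{1/(r-1)}|D|$$
*uniformly in $D$.*

**Theorem 4.** *Fix $r\ge2$, and let $c_r=r(r-1)^{1/r-1}$. Then*

$$
c_r\sum_ip_i^{1-1/r}-\sum_ip_i\ \le\ V_r(\mathbf p)\ \le\ (1+o(1))\,c_r\sum_ip_i^{1-1/r}+O(1+\log n).
$$

*The lower bound holds for every $\mathbf p$. The upper bound holds as $\max_ip_i\to0$, uniformly in $n$.*

Here $c_2=2$, $c_3\approx1.890$ and $c_4\approx1.755$. The classical hierarchical scheme uses disjoint nested pools with one pool size per stage. At its best pool sizes it costs $(r+o(1))p^{1-1/r}$ tests per subject, even under independence [18]. It is therefore not minimax for $r\ge3$. The procedure of Lemma 4 improves on it by adding a few overlapping pools, which finish lightly infected groups early.

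## 6 Case Study

We take $p=0.1\%$, the average yearly West Nile virus prevalence used in [3]. We assume perfect tests and a large population, and we ignore dilution.

The table compares Dorfman groups with a design suited to independent infections. In that design each subject lies in 10 pools of size 700, and no two subjects share more than one pool. Entries are expected tests per subject.

| Design | Independent, constant prevalence | Worst case over $\mathcal P(p)$ |
|---|---|---|
| Dorfman groups of 32 | 0.0628 | 0.0633 |
| Ten pools of 700 per subject | at most 0.0164 | at least 0.0842 |

The last entry is $1/70+70p$, which follows from (9) in the Appendix. The overlapping design is almost four times cheaper under independence, but at least a third more expensive in the worst case. The cost of Dorfman testing changes by less than 1%.

At this prevalence, Theorem 3 suggests groups of about 42 and arrays of side about 64, with leading-order cost $0.056$. The least favorable pattern has a prevalence of $1.3\%$ for $7.5\%$ of the time, and zero otherwise. This is an outbreak of about four weeks a year, at a level slightly above the upper value of $1.1\%$ used for West Nile virus in [3].

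## 7 Conclusions

The large savings of overlapping two-stage designs depend on knowing more than the marginal risks. With perfect tests and only those risks, Dorfman testing is exactly minimax among fixed designs. At low prevalence in a large population, randomization saves about 11.5% and no more. A third stage changes the exponent.

These conclusions concern the stated uncertainty sets. If infections are independent and the prevalence is known to lie in a narrow range, overlapping pools remain much better. Two questions are left open. One is to close the additive gap in Corollary 3 when specificity is imperfect. The other is to find the minimax design when both the mean and the range of the prevalence are known.

## A Mathematical Proofs

We use the following published result.

**Property 1 (Dependent rounding [11]).** *Let the edges of a finite bipartite graph carry values $f_a\in[0,1]$. There are random variables $X_a\in\{0,1\}$ such that:*

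1. *$\mathbb E X_a=f_a$ for every edge $a$;*
2. *at each vertex, the sum of the incident $X_a$ always equals the floor or the ceiling of the sum of the incident $f_a$;*
3. *$\mathbb E[X_aX_b]\le f_af_b$ for distinct edges $a,b$ that share a vertex.*

A *fractional assignment* for $\mathcal Q$ consists of numbers $f_{iQ}\ge0$ with $f_{iQ}=0$ for $i\notin Q$, and with

$$o_i:=1-\sum_Qf_{iQ}\ge0 .$$

The *load* of $Q$ is $\ell_Q=\sum_if_{iQ}$. The *support* is the bipartite graph that joins $i$ to $Q$ when $f_{iQ}>0$.

**Proof of Lemma 1.** Write $U=U(D)$, and let $i\in R(D)$. The infected sets $D$, $U$ and $U\setminus\{i\}$ give the same first-stage outcomes. Indeed, a negative pool misses $U$, and a positive pool meets $U$ in a nonempty set other than $\{i\}$. To distinguish $U$ from $U\setminus\{i\}$, the second stage must contain a pool whose intersection with $U$ is $\{i\}$. Different subjects need different pools, which proves the bound.

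Conversely, subjects outside $U$ are uninfected. A subject in $U\setminus R(D)$ is the only possible cause of some positive pool, and so is infected. ∎

**Proof of Theorem 1.** The first inequality in (2) is the union bound. For the second, let $t=|\mathcal Q|$. By (1), choose $y_0$ and $y\ge0$ such that

$$
|R(D)|\le y_0+y(D)\ \text{ for all }D,\qquad W(\mathcal Q,\mathbf p)=y_0+\sum_ip_iy_i.\tag{5}
$$

Fix $\varepsilon\in(0,1)$. For a fractional assignment $f$, define the continuous functions

$$
\nu_Q(f)=\max_{i\in Q}\ \min\big\{f_{iQ}-\varepsilon,\ \ \ell_Q-1-\varepsilon,\ \ 1+\ell_Q-f_{iQ}-o_i-y_i\big\}.
$$

We first find an $f$ with every $\nu_Q(f)\le0$. We then show that $\sum_io_i\le y_0$, and finally we round $f$.

*Step 1: equilibrium prices.* Let $\delta=1/(t+1)$. Give the pairs $(i,Q)$ with $i\in Q$ distinct surcharges $\delta_{iQ}$ from the sequence $\delta/2,\delta/4,\dots$. Distinct sets of pairs then have distinct total surcharges.

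Consider a fractional assignment $f$ and prices $\pi\in[0,1]^{\mathcal Q}$ with the following properties.

- Given $\pi$, the assignment $f$ minimizes $\sum_i\big[o_i+\sum_{Q\ni i}f_{iQ}(\pi_Q+\delta_{iQ})\big]$.
- Given $f$, the vector $\pi$ maximizes $\sum_Q\pi_Q\nu_Q(f)$.

Both objectives are jointly continuous, and each is affine in the variable being optimized. Both domains are compact and convex. So such a pair exists by Kakutani's fixed point theorem [4]. Each subject uses only its cheapest options, where pool $Q$ costs $\pi_Q+\delta_{iQ}$ and staying out costs $1$.

If $\nu_Q(f)>0$, then $\pi_Q=1$. No subject would then use $Q$, so $\nu_Q(f)<0$, a contradiction. Hence

$$
\nu_Q(f)\le0\ \text{ for all }Q,\qquad \nu_Q(f)=0\ \text{ whenever }\pi_Q>0.\tag{6}
$$

The support of $f$ is a forest. To see this, note that each subject on a cycle is indifferent between its two neighboring pools. Summing these equalities around the cycle cancels the prices. It leaves two disjoint nonempty sets of surcharges with equal sums, which is impossible.

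*Step 2: the expensive pools.* One of the $t+1$ open intervals $(j\delta,(j+1)\delta)$, $0\le j\le t$, contains no price. Call it $(\theta,\theta+\delta)$. Define

$$
\mathcal Q^*=\{Q:\pi_Q\ge\theta+\delta\},\qquad A=\{i:\text{every pool containing }i\text{ is in }\mathcal Q^*\}.
$$

A subject outside $A$ has an option that costs less than $\theta+\delta\le1$. Such a subject has $o_i=0$ and uses no pool of $\mathcal Q^*$.

By (6), each $Q\in\mathcal Q^*$ has $\ell_Q>1$, and so contains at least two members of $A$. Also by (6), it has a member $i_Q$ with $f_{i_QQ}>0$, and hence $i_Q\in A$, such that

$$
y_{i_Q}\le1-o_{i_Q}+\sum_{j\ne i_Q}f_{jQ}.\tag{7}
$$

Form a directed graph on $\mathcal Q^*$, with an arc $Q\to Q'$ when $f_{i_QQ'}>0$ and $i_Q\ne i_{Q'}$. A directed cycle $Q_1\to Q_2\to\cdots$ would give an infinite walk $Q_1,i_{Q_1},Q_2,i_{Q_2},\dots$ in the support. Consecutive pools on this walk differ, and so do consecutive subjects. The walk therefore never reverses a step, which is impossible in a finite forest. So the directed graph is acyclic.

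Go through $\mathcal Q^*$ in topological order. Put a pool into a set $\mathcal K$ exactly when it receives no arc from a pool already in $\mathcal K$. There are no arcs within $\mathcal K$, and every other pool of $\mathcal Q^*$ receives an arc from $\mathcal K$. Let

$$D=\{i_Q:Q\in\mathcal K\}.$$

Then $D$ meets every pool of $\mathcal Q^*$. Since $D\subseteq A$, it meets no other pool. Thus $U(D)=A$. Every pool that meets $A$ contains at least two of its members, so $R(D)=A$.

For each $i\in D$, choose $Q(i)\in\mathcal K$ with $i_{Q(i)}=i$. These pools are distinct. For distinct $i,j\in D$ we have $f_{jQ(i)}=0$, since otherwise $Q(j)\to Q(i)$ would be an arc. Summing (7) over $D$ gives

$$
y(D)\le\sum_{i\in D}(1-o_i)+\sum_{j\in A\setminus D}\ \sum_{i\in D}f_{jQ(i)}
\le\sum_{j\in A}(1-o_j)=|A|-\sum_{j\in N}o_j.
$$

By (5), $|A|\le y_0+y(D)$. Therefore

$$
\sum_{j\in N}o_j\le y_0.\tag{8}
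$$

*Step 3: rounding.* Apply Property 1 to $f$, and let $G_Q=\{i:X_{iQ}=1\}$. Each subject joins at most one group, so this is a random thinning. By (8), $\mathbb E|O|\le y_0$.

Let $\Gamma_i$ be the size of the group containing $i$ if that size is at least two, and let $\Gamma_i=0$ otherwise. Then

$$
\mathbb E\Gamma_i=\sum_{Q\ni i}\mathbb E\big[X_{iQ}\,|G_Q|\,\mathbf 1\{|G_Q|\ge2\}\big].
$$

Since $\nu_Q(f)\le0$, each term falls into at least one of three cases.

- If $f_{iQ}\le\varepsilon$, the term is at most $n\varepsilon$.
- If $\ell_Q\le1+\varepsilon$, then $\Pr(|G_Q|\ge2)\le\varepsilon$ by parts 1 and 2 of Property 1. The term is again at most $n\varepsilon$.
- If $1+\ell_Q-f_{iQ}\le y_i+o_i$, then part 3 bounds the term by $f_{iQ}(1+\ell_Q-f_{iQ})\le f_{iQ}(y_i+o_i)$. In this case we also have $y_i+o_i\ge1$.

If the third case occurs for $i$, its terms sum to at most

$$(1-o_i)(y_i+o_i)=y_i-o_i(y_i+o_i-1)\le y_i.$$

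So $\mathbb E\Gamma_i\le y_i+tn\varepsilon$ for every $i$. The middle expression in (2) equals $|O|+\sum_ip_i\Gamma_i$. By (5), its expectation is at most $W(\mathcal Q,\mathbf p)+tn^2\varepsilon$. There are finitely many thinnings, so letting $\varepsilon\to0$ completes the proof. ∎

**Proof of Corollary 1.** By the union bound, the Dorfman scheme of a partition costs at most $\sum_GC(G)$. Conversely, apply Theorem 1 to any $\mathcal Q$, and turn the members of $O$ into singleton groups. The resulting partition has $\sum_GC(G)\le|\mathcal Q|+W(\mathcal Q,\mathbf p)$. This proves the formula for $V_2$.

For $|G|\ge2$,

$$C(G)=\sum_{i\in G}\Big(\frac1{|G|}+|G|\,p_i\Big)\ge\sum_{i\in G}2\sqrt{p_i}.$$

This gives the lower bound, and also the case of equality.

With the group sizes fixed, the cost is the number of groups plus $\sum_ip_i\Gamma_i$. By the rearrangement inequality, it is smallest when higher risks go to smaller groups. So the groups can be taken consecutive in order of risk. The best such partition is a shortest path on $n+1$ cut points, with arc costs obtained from prefix sums. ∎

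**Proof of Theorem 2.** The $n_0$ subjects who lie in no pool are always unresolved. We leave them outside the groups.

For the other subjects, choose a fractional assignment with $o_i=0$ that minimizes $\sum_Q\ell_Q^2$. Among the minimizers, choose one with the smallest support. Shifting mass alternately around a cycle preserves all loads, so the support is a forest.

By minimality, if $f_{iQ}>0$ and $i\in Q'$, then $\ell_Q\le\ell_{Q'}$. Hence $k_Q=\lceil\ell_Q\rceil$ is constant on each tree of the forest. Let $k_i$ be its value on the tree containing $i$. Every pool $Q$ containing $i$ has $k_Q\ge k_i\ge1$.

Each pool $Q$ has at least $k_Q$ neighbors in the forest. In a tree with value $k$, color the subjects with $0,\dots,k-1$ so that every pool has a neighbor of each color. This can be done by working outward from a root pool, because each new pool has only one neighbor that is already colored.

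Let $Z$ be uniform on $[0,1)$. Infect the subjects of color $c$, in all trees, when $cp\le Z<(c+1)p$. This distribution belongs to $\mathcal P(p)$. A pool $Q$ is positive whenever $Z<k_Qp$, so $i\in U(D)$ whenever $Z<k_ip$.

Suppose also that $k_i\ge2$. Every pool $Q$ containing $i$ then has at least two neighbors $j$ with $k_j=k_Q\ge k_i$, and these lie in $U(D)$. So $i\in R(D)$. It follows that

$$
W(\mathcal Q,p)\ge n_0+\sum_{i:\,k_i\ge2}\min\{1,k_ip\}.\tag{9}
$$

By part 2 of Property 1, we can assign each pooled subject to exactly one of its neighbors so that $|G_Q|\le k_Q$ for all $Q$. This thinning does not depend on $p$. By the union bound, its worst-case expected number of retests is at most the right side of (9). ∎

**Proof of Corollary 2.** By Theorem 2, every first stage is dominated at all $p$ by a Dorfman scheme. There are finitely many Dorfman schemes. ∎

**Proof of Corollary 3.** Let $J=Se+Sp-1$, and let $\mathcal Q$ be the first stage. Define $U=U(D)$ and $R(D)$ from the true statuses of the pools. Fix $i\in R(D)$.

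As in Lemma 1, the first-stage outcomes have the same distribution under $D$, $U$ and $U\setminus\{i\}$. So does the second-stage design. Let $M_i$ count the second-stage tests whose pool meets $U$ exactly in $\{i\}$.

Couple the runs under $U$ and $U\setminus\{i\}$ so that only these $M_i$ tests can differ, each with probability $J$. The probabilities of classifying $i$ as positive then differ by at most $J\,\mathbb EM_i$. Dorfman-accuracy requires them to differ by at least $Se^2-Se(1-Sp)=Se\,J$. Hence $\mathbb EM_i\ge Se$.

Summing over $R(D)$ shows that the worst-case cost of the procedure is at least $|\mathcal Q|+Se\,W(\mathcal Q,\mathbf p)$.

Now take the thinning of Theorem 1. Treat the members of $O$ and of singleton groups as the corollary describes. The scheme is Dorfman-accurate, and its expected cost is at most

$$
|\mathcal Q|+Se\,|O|+\sum_{|G_Q|\ge2}|G_Q|\big(1-Sp+J\,p(G_Q)\big).
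$$

Since $J\le Se$, inequality (2) bounds this by $|\mathcal Q|+Se\,W(\mathcal Q,\mathbf p)+(1-Sp)n$. ∎

**Proof of Lemma 2(i).** Fix $m$, and allow $z_l=\infty$, with $1/\infty=0$ and $\Phi(\infty)=1$. The expression tends to infinity as any $z_l\to0$, so its minimum is attained. Discard the infinite coordinates of a minimizer, and let $m'$ coordinates remain. If $m'=0$, the value is $\mu>F$.

Otherwise, put $\lambda=\mu\prod_l\Phi(z_l)$. Stationarity gives $\lambda=(e^{z_l}-1)/z_l^2$ for each $l$. Replacing $z_l$ by $\infty$ changes the expression by

$$
-\frac1{z_l}+\frac\lambda{e^{z_l}-1}=\frac1{z_l^2}-\frac1{z_l}.
$$

This change must be nonnegative, so $z_l\le1$.

The function $(e^z-1)/z^2$ is strictly decreasing on $(0,1]$, because $z<2\Phi(z)$ there. All coordinates therefore equal a single $z\le1$, which satisfies

$$
\mu z^2e^{-z}\Phi(z)^{m'-1}=1.
$$

The left side increases with $z$ on $(0,1]$. For $m'\ge3$ it is at most $5.7\,e^{-1}\Phi(1)^2<1$. So $m'$ is $1$ or $2$. By (3), the minimum is $F_1$ or $F_2$, and both equal $F$. ∎

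**Proof of Lemma 2(ii).** By (3) and (4),

$$\mu g'(1)=\frac wu+\frac{2(1-w)}v=\frac F2,\qquad \mu g(1)=wF_1+(1-w)F_2-\frac F2=\frac F2.$$

So $h(s)=Fs/(2\mu)-g(s)$ satisfies $h(0)=h(1)=h'(1)=0$. Moreover,

$$
e^{2vs}h''(s)=wu^2e^{(2v-u)s}+2(1-w)v^2(e^{vs}-2)
$$

increases strictly to infinity. Hence, for some $s_0\ge0$, the function $h$ is strictly concave on $[0,s_0]$ and convex on $[s_0,\infty)$.

If $s_0\ge1$, then $h(1)=h'(1)=0$ would force $h(0)<0$. So $s_0<1$. Convexity gives $h\ge0$ on $[s_0,\infty)$. Concavity, with nonnegative values at both endpoints, gives $h\ge0$ on $[0,s_0]$. ∎

**Proof of Theorem 3(i).** The distribution is fixed, so it suffices to consider a deterministic first stage. Let subject $i$ lie in pools of sizes $k_1,\dots,k_m$. Charge it $\sum_l1/k_l$ first-stage tests. These charges sum to $|\mathcal Q|$.

The subject is unresolved if each of its pools contains another infected subject. Given $P=x$, these are increasing events in independent variables, so they are positively correlated [12]. Put $z_l=x(k_l-1)$, and note that $1-(1-x)^{k_l-1}\ge\Phi(z_l)$. The expected number of tests charged to $i$ in both stages is at least

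$$
x\Big[\sum_l\frac1{z_l+x}+\mu\prod_l\Phi(z_l)\Big].
$$

If some $z_l+x\le1/5$, the bracket is at least $5>F$. Otherwise, for $x<1/5$, every $l$ has $z_l\ge(1-5x)(z_l+x)>0$. Lemma 2(i) then bounds the bracket below by $(1-5x)F$.

Summing over subjects gives at least $(1-5x)Fxn=(1-5x)\kappa n\sqrt p$ tests. ∎

**Proof of Theorem 3(ii).** Put $k=\lfloor u/x\rfloor$ and $K=\lfloor v/x\rfloor$. Use $\lfloor(1-w)n/K^2\rfloor$ arrays. Split the remaining positions into groups of size $k$, with at most one smaller group.

Since $K^2=O(1/p)=o(n)$, the fractions of subjects in groups and in arrays are $w+o(1)$ and $1-w+o(1)$. By (4), the first stage has $(1+o(1))Fxn/2$ tests.

Condition on $|D|=d$, and put $z=d/n$. After the shuffle, the infected positions form a uniformly random $d$-subset. Suppose first that $z\le p^{1/4}$. Given that one position is uninfected, any $m\le2K$ other specified positions are all uninfected with probability

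$$
a_m=\prod_{j=0}^{m-1}\Big(1-\frac d{n-1-j}\Big)\ge e^{-(1+\eta)mz},
$$

where $\eta=o(1)$ uniformly in $d$ and $m$. The factors decrease with $j$, so $a_{2m}\le a_m^2$ for $m\le K$.

An uninfected member of a group is retested with probability at most $1-a_k\le\Phi((1+\eta)uz/x)$. An uninfected member of an array is retested with probability

$$
1-2a_{K-1}+a_{2K-2}\le(1-a_{K-1})^2\le\Phi\big((1+\eta)vz/x\big)^2.
$$

By Lemma 2(ii), the expected number of retests per subject is at most

$$
z+(1+o(1))\,g\big((1+\eta)z/x\big)\le(1+o(1))\frac{Fz}{2\mu x}.
$$

For $z>p^{1/4}$ the last expression exceeds $1$ when $p$ is small, so the bound holds for all $z$.

Finally, $\mathbb Ez\le p=\mu x^2$. The second stage therefore costs at most $(1+o(1))Fxn/2$ in expectation. The total is at most $(1+o(1))Fxn=(\kappa+o(1))n\sqrt p$.

A fluctuating prevalence gives an exchangeable member of $\mathcal P(p)$, for which shuffling does not change the expected cost. The distribution in part (i) belongs to both models, so the two minimax values follow. ∎

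**Proof of Lemma 3.** We use induction on $r$. A one-stage procedure must distinguish $N$ from every $N\setminus\{i\}$, so it tests every subject individually. Hence $y_0\ge T(\varnothing)\ge n$, which is the case $r=1$.

Let $r\ge2$, and let the first stage have $t$ pools. In each pool $Q$, choose a member $i_Q$ of smallest weight $z_Q=y_{i_Q}$. For a threshold $Y\ge0$, put

$$
D_Y=\{i_Q:z_Q\le Y\},\qquad N_Y=\{i:y_i\le Y\}\setminus D_Y.
$$

All infected sets $D_Y\cup D'$ with $D'\subseteq N_Y$ give the same first-stage outcomes, because $Q$ is positive exactly when $z_Q\le Y$. The later stages thus yield an $(r-1)$-stage procedure for the population $N_Y$. It uses at most $y_0-t+y(D_Y)+y(D')$ tests on $D'$.

Write $\psi(y)=y+\varphi_{r-1}(y)$. The induction hypothesis gives

$$
y_0-t+\sum_{Q:\,z_Q\le Y}\psi(z_Q)\ \ge\sum_{i:\,y_i\le Y}\varphi_{r-1}(y_i).\tag{10}
$$

The polynomial $S=1/\varphi_{r-1}$ satisfies $S'\le S^2$ coefficient by coefficient. So $\psi'=1-S'/S^2\ge0$. Also, $\psi(0)=1$ and $\psi(y)\to\infty$. We may therefore take $Y$ random, with $\Pr(Y\ge y)=1/\psi(y)$ for $y\ge0$.

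Take expectations in (10). Each pool contributes exactly $1$ to the sum on the left, and these contributions cancel $-t$. Hence

$$
y_0\ge\sum_i\frac{\varphi_{r-1}(y_i)}{y_i+\varphi_{r-1}(y_i)}=\sum_i\varphi_r(y_i).\qquad∎
$$

**Proof of Lemma 4.** Let $q=\lceil m^{1/(r-1)}\rceil$, $L=\lfloor q^{1/3}\rfloor$ and $s=\lfloor e(L+1)^2\ln m\rfloor+1$. Note that $s=o(q)$.

Every set of at most $m$ subjects has an *$L$-disjunct* family of at most $s$ pools. This means that, for each subject $i$ and each set of at most $L$ other subjects, some pool contains $i$ and misses that set. The standard argument is to put each subject in each pool independently with probability $1/(L+1)$. The construction fails with probability at most $m^{L+1}e^{-s/(e(L+1))}<1$.

If at most $L$ subjects are infected, those lying in no negative pool of this family are exactly the infected ones. Otherwise more than $L$ subjects lie in no negative pool. The outcomes therefore show which case holds.

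Place the subjects at leaves of a complete $q$-ary tree of depth $r-1$, and identify each node with the set of subjects below it. Test the root in stage 1. If it is positive, *open* it in stage 2.

To open a node, test its children and an $L$-disjunct family on its subjects, all in one stage. This costs at most $q+s$ tests. Call the node *finished* if it contains at most $L$ infections or if its children are leaves. In either case all its subjects are now classified. If the node is not finished, open its positive children in the next stage. Nodes at depth $j\le r-2$ are opened in stage $j+2$, so $r$ stages suffice.

Finished nodes are disjoint, and each contains an infection. So there are at most $|D|$ of them. Every other opened node contains more than $L$ infections, so there are at most $|D|/L$ of those at each depth. Hence

$$
T(D)\le1+(q+s)(1+r/L)|D|=1+(1+o(1))\,m^{1/(r-1)}|D|.\qquad∎
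$$

**Proof of Theorem 4.** We have $\varphi_r(y)\ge(1+y)^{-(r-1)}$. By (1) and Lemma 3, every $r$-stage procedure has worst-case cost at least

$$
\sum_i\min_{z>0}\big\{z^{-(r-1)}+p_i(z-1)\big\}=\sum_i\big(c_rp_i^{1-1/r}-p_i\big).
$$

For the upper bound, let $m(p)=\lceil((r-1)/p)^{1-1/r}\rceil$. Sort the subjects by decreasing risk, and form consecutive groups. If group $j$ starts with a subject of risk $p$, give it $m_j=m(p)$ members. Fill the last group with fictitious uninfected subjects if necessary.

Apply Lemma 4 to all groups in parallel. Under every distribution in $\mathcal P(\mathbf p)$, a group that starts with risk $p$ has expected cost at most

$$
1+(1+o(1))\,m(p)^{r/(r-1)}p=r+o(1).
$$

Let there be $H$ groups. Every member $i$ of a group $j<H$ has $m(p_i)\le m_{j+1}$. Using $z\ge1+\ln z$ and $m_{H-1}\le n$, we obtain

$$
\sum_i\frac1{m(p_i)}\ge\sum_{j\le H-2}\frac{m_j}{m_{j+1}}\ge H-2-\ln n.
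$$

Since $r/m(p)\le c_rp^{1-1/r}$, the total cost $(r+o(1))H$ is at most

$$(1+o(1))\,c_r\sum_ip_i^{1-1/r}+O(1+\log n).\qquad∎$$
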